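# Optimal-Width Value Functions for Zero-Shot Composition with Lattice Structures in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Logical composition lets an agent solve new tasks by combining the value functions of old ones. Nangue Tasse, James and Rosman obtain it from a homomorphism between task algebras and world value functions. Their result requires deterministic dynamics and shared non-terminal rewards, and uses one value function per goal. We construct a homomorphism for arbitrary dynamics and rewards. Maximising over its components gives optimal values whenever this is true of any pointwise homomorphism, and we give a polynomial-time test for when that happens. We also determine how many components are needed. For $k$ base tasks with real rewards and any number of goals, the answer is $\binom{k}{\lfloor k/2\rfloor}$ for lattices. For De Morgan algebras of goal-reaching tasks, with the original operators, it is $(1+o(1))3^k$. We show that the published De Morgan theorem fails in general, and that two components per goal are necessary and sufficient to repair it. Finally, we extend exact composition to tasks that fail the test, with matching exponents in the upper and lower bounds.

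## 1. Introduction

An agent that will meet many tasks in one environment cannot afford to learn each of them separately. Nangue Tasse et al. [2025] address this by giving tasks the structure of a lattice, a De Morgan algebra or a Boolean algebra. They attach to each task a *world value function* (WVF), which has one component for each of the $n$ goals. Their main result (Theorems 3–5, together with Theorem 1) states that, for deterministic goal-reaching tasks, logical operations can be performed pointwise on WVFs and optimal values recovered by maximising over components.

For example, their bin packing domain has two base tasks, packing the red objects and packing the blue ones, with graded rewards on 121 goals. Every task is therefore represented by 121 value functions. Our results show that 2 suffice for `OR` and `AND`, and that 10 suffice once `NOT` is added, with the same operators. These numbers do not grow with the number of objects.

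We call the number of components the *width*. Our approach is to index components by chains of tasks instead of goals. The number of chains needed is the *breadth* $b$ of the task lattice. Our contributions are:

1. *A homomorphism for every environment (Section 4):* Chain value functions have width $b$ and compose pointwise for arbitrary dynamics and rewards. We characterise exactly when maximising over components can be optimal, and prove that they are optimal in all such cases.

2. *Optimal width (Sections 5.1–5.3):* We prove the bounds in Table 1, and correct the De Morgan case of the original theorem.

3. *Exact composition in the remaining cases (Section 5.4):* Replacing the maximum by a maximum of sums handles every finitely generated task algebra. The width is governed by how many task-dependent transitions one policy can meet.

| Structure | Nangue Tasse et al. [2025] | This paper | Worst-case lower bound |
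|---|---|---|---|
| Lattice | $n$ | $b\le\min\{n,\binom{k}{\lfloor k/2\rfloor}\}$ | $b$ |
| De Morgan, original negation | $n$ (fails in general) | $\min\{2n,\,3^k+1\}$ | $2n$; $(1-o(1))3^k$ |
| De Morgan, negation by swapping | not considered | $2b=O(3^k/\sqrt k)$ | $b$ |
| Boolean | $n$ | $b\le\min\{n,2^k\}$ | $b$ |

Table 1: Width needed for exact composition of goal-reaching tasks with $n$ goals and $k$ base tasks.

Section 2 fixes notation and Section 3 develops the structure of task lattices. Sections 4 and 5 state the results, and Section 6 compares them with earlier work. All proofs are in the Appendix.

## 2. Preliminaries

Tasks share a finite environment $(\mathcal S,\mathcal A,P,\gamma)$ in which absorbing states have value zero. Let $E$ be the set of transitions $(s,a,s')$ of positive probability from non-absorbing states. We identify a task with its reward vector $M\in\mathbb R^E$.

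A *task lattice* $\mathcal M$ is a non-empty compact set of tasks closed under pointwise maximum $\vee$ and minimum $\wedge$. Other bounded lattices are handled by taking their closure. We write $\bot$ and $\top$ for the least and greatest tasks.

If $\gamma=1$, we assume that a proper policy exists and that, under $\top$, every improper stationary policy has return $-\infty$ from some state. Let $\Pi$ be the set of deterministic stationary policies, restricted to proper ones when $\gamma=1$. We use the following standard facts [Bertsekas & Tsitsiklis, 1991; Puterman, 1994].

- Each $\pi\in\Pi$ has occupancies $d^\pi_{s,a}\ge0$ such that $Q^\pi_M(s,a)=\sum_e d^\pi_{s,a}(e)M(e)$.
- One policy attains $Q^*_M=\max_{\pi\in\Pi}Q^\pi_M$ at all $(s,a)$. In particular, $Q^*_M$ is non-decreasing in $M$.
- $Q^*_M$ is the unique fixed point of the Bellman optimality operator $T_M$, which is monotone in both $M$ and its argument.

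Tasks are *goal-reaching* if the environment is deterministic and they differ only in the terminal reward $r_M(g)$ paid at each of $n$ goals $g$. If terminal rewards also depend on the action, each terminal transition counts as a separate goal.

### 2.1 Lattice Theory

A task lattice is a *De Morgan algebra* if it is closed under $\neg M=\top+\bot-M$. It is *Boolean* if, in addition, $M(e)\in\{\bot(e),\top(e)\}$ for all $M$ and $e$.

The *generators* of a lattice with base tasks $M_1,\dots,M_k$ are those tasks. For a De Morgan or Boolean algebra, they are the *literals* $M_i,\neg M_i$ together with $\bot$ and $\top$. In each case, every task is a join of meets of generators.

**Definition 1** *The breadth $b$ of $\mathcal M$ is the largest size of a family of tasks in which each member pays strictly more than all the others on some transition.*

Thus $1\le b\le|E|$, and $b\le n$ for goal-reaching tasks. We use Dilworth's theorem [1950]: a partially ordered set, finite or not, whose largest antichain has finite size $w$ is a union of $w$ chains.

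**Definition 2** *A slice is a map $h:\mathcal M\to\mathbb R$ with*
$$h(M\vee N)=\max\{h(M),h(N)\},\qquad h(M\wedge N)=\min\{h(M),h(N)\}.$$
*It is symmetric, with centre $\mu$, if $h(M)+h(\neg M)=2\mu$ for all $M$.*

**Definition 3** *A representation of width $w$ assigns to each task a table $W_M:\mathcal S\times\{1,\dots,w\}\times\mathcal A\to\mathbb R$ such that every entry $M\mapsto W_M(s,c,a)$ is a slice. It is*

- *sound if $\max_cW_M(s,c,a)\le Q^*_M(s,a)$ always, and exact if equality always holds;*
- *decodable if, at each $(s,a)$, the $w$ numbers $W_M(s,\cdot,a)$ determine $Q^*_M(s,a)$ by any rule at all;*
- *reflective if all its slices are symmetric, that is, if $W_{\neg M}=W_\top+W_\bot-W_M$.*

In this language, Nangue Tasse et al. [2025] assert that WVFs of goal-reaching tasks form an exact representation of width $n$, which is reflective whenever negation is defined.

## 3. Compositional Tasks

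Our building blocks are the smallest tasks that pay a given amount on a given transition.

**Definition 4** *For $e\in E$ and $t\le\top(e)$, the threshold task $j(e,t)$ is the pointwise infimum of $\{M\in\mathcal M:M(e)\ge t\}$. The set of all threshold tasks is $J$.*

By compactness, each coordinate of this infimum is attained. Hence $j(e,t)$ is a finite meet and lies in $\mathcal M$. We have $\bot\in J$ and, for $M\in\mathcal M$,

$$j(e,t)\le M\iff M(e)\ge t,\qquad\qquad M=\bigvee_{e\in E}j(e,M(e)).\tag{1}$$

**Proposition 1** *The largest antichain in $J$ has exactly $b$ elements. Hence $J$ is a union of $b$ chains.* ■

**Proposition 2** *Suppose $\mathcal M$ is generated by $k$ base tasks. Then $j(e,t)$ is the meet of the generators that pay at least $t$ on $e$. Moreover $|J|\le2\kappa^k$ and $b\le b_k$, with $\kappa$ and $b_k$ as below, and $b=b_k$ is attained by goal-reaching tasks.* ■

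| | Lattice | De Morgan | Boolean |
|---|---|---|---|
| $\kappa$ | $2$ | $3$ | $2$ |
| $b_k$ | $\binom{k}{\lfloor k/2\rfloor}$ | $\max_i\binom ki2^i=\Theta(3^k/\sqrt k)$ | $2^k$ |

## 4. Chain Value Functions

On a chain of tasks, $Q^*$ commutes with $\vee$ and $\wedge$ simply because it is monotone. We therefore project every task onto the chains of Proposition 1 before solving it.

### 4.1 Theory for Chain Value Functions

**Definition 5** *Fix chains $C_1,\dots,C_b$ that cover $J$, each containing $\bot$. Let $p_c(M)=\bigvee\{j\in C_c:j\le M\}$. The chain value function (CVF) of $M$ and its read-out are*
$$W_M(s,c,a)=Q^*_{p_c(M)}(s,a),\qquad U_M(s,a)=\max_cW_M(s,c,a).$$

**Theorem 1** *For every environment and every task lattice:*

*(i) CVFs form a sound representation of width $b$.*

*(ii) Every sound representation $W'$, of any width, satisfies $\max_cW'_M(s,c,a)\le U_M(s,a)$.*

*(iii) Every deterministic stationary policy $\pi$ that is greedy for $U_M$ satisfies $Q^\pi_M\ge U_M$. If all rewards are non-negative, then $U_M\ge Q^*_M/b$.* ■

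By (ii), CVFs are exact whenever any representation is. The next result says when this happens.

**Theorem 2** *The following are equivalent, and we call $\mathcal M$ composable when they hold:*

*(a) $\mathcal M$ has an exact representation.*

*(b) $Q^*_{M\vee N}=\max\{Q^*_M,Q^*_N\}$ for all $M,N\in\mathcal M$.*

*(c) CVFs are exact.*

*For finite $\mathcal M$, they are also equivalent to:*

*(d) For every $(s,a)$ and every $t\in\{Q^*_j(s,a):j\in J\}$, the task $N=\bigvee\{j\in J:Q^*_j(s,a)\le t\}$ satisfies $(T_NU_N)(s,a)\le t$.*

*Given the environment and generators as rational tables, (d) can be checked in polynomial time. Finally, $\mathcal M$ is composable if its tasks are totally ordered on the support of each $d^\pi_{s,a}$. This includes all goal-reaching tasks.* ■

The test is polynomial even though $k$ base tasks can generate doubly exponentially many tasks.

**Example 1** *A deterministic hall with shared rewards has one-way doors into disjoint rooms. Each room has arbitrary stochastic dynamics and dense task-dependent rewards. Within each room the base tasks are totally ordered, and the order may differ between rooms. The generated lattice is composable, although it violates both assumptions on goal-reaching tasks.*

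### 4.2 Learning CVFs

For finitely generated $\mathcal M$, every component of every CVF is one of the ordinary value functions $Q^*_j$, $j\in J$. By Proposition 2, the reward of $j$ is a minimum of generator rewards, and $J$ is determined by how these rewards are ordered on the transitions. An agent that observes the generator rewards can therefore learn all the $Q^*_j$ by Q-learning from one stream of experience.

The agent learns $|J|\le2\kappa^k$ tables in total, and each composed task uses $b$ of them. Unlike goals, the chains depend on the whole set of base tasks, so adding a base task can require new tables.

## 5. Composing Value Functions

We now determine the width needed for each algebraic structure. Several lower bounds use a *hub environment*, with $\gamma=1$. Every action at the start state $s_0$ leads to a hub with reward $0$. There the agent selects a goal $g$ and receives a shared reward $z_g$, after which it terminates with reward $r_M(g)$. Thus
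$$Q^*_M(s_0,a)=\max_g\,[z_g+r_M(g)].$$

### 5.1 Lattices

Call $j\in J\setminus\{\bot\}$ *essential* at $(s,a)$ if $Q^*_N(s,a)<Q^*_j(s,a)$ for every task $N<j$.

**Theorem 3** *(i) For every lattice of terminal rewards with breadth $b$, there is a hub environment in which every decodable representation has width at least $b$.*

*(ii) Let $\mathcal M$ be finite and composable. Let $w^*$ be the largest size of an antichain of tasks that are essential at a common $(s,a)$, or $1$ if there are no essential tasks. Then the least width of an exact representation and the least width of a decodable representation both equal $w^*$.* ■

With Proposition 2, this shows that the worst-case width for composable lattices on $k$ base tasks is exactly $\binom{k}{\lfloor k/2\rfloor}$.

### 5.2 De Morgan Algebras

The negation rule for WVFs can give the wrong value.

**Example 2** *Let $\gamma=1/2$, and let $s_0$ lead to a hub with reward $0$. From the hub, a single goal can be reached in one step with reward $-1$, or in two steps with reward $0$. Terminating at the goal pays $x\in[0,8]$. These are goal-reaching tasks in which every policy terminates. Since there is one goal, the WVF equals $Q^*$, and its value at $s_0$ is*
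$$\phi(x)=\max\{x/4-1/2,\;x/8\}.$$
*The task $x=4$ is its own negation and has value $1/2$. The negation rule returns $\phi(8)+\phi(0)-\phi(4)=1$.*

Proposition 9 and Theorem 4 of Nangue Tasse et al. [2025] thus fail in their stated generality. The step that breaks is their Lemma 2, because the best route to a goal can depend on what the goal pays. The next theorem repairs the result without changing the operators, and shows that no choice of one component per goal could do so.

**Theorem 4** *Let $\mathcal M$ be a De Morgan task algebra.*

*(i) If $\mathcal M$ is composable, it has an exact representation of width $2b$ whose components come in pairs $c,c'$. Negation swaps the members of each pair:*
$$W_{\neg M}(s,c,a)=2Q^*_\bot(s,a)-W_M(s,c',a),$$
*and likewise with $c$ and $c'$ exchanged.*

*(ii) If the tasks are goal-reaching, $\mathcal M$ has an exact reflective representation of width $2n$. If it is also generated by $k$ base tasks, it has one of width $3^k+1$.*

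*(iii) For every $n$, there is a goal-reaching algebra with $n$ goals whose exact reflective representations all have width at least $2n$. For every $k$, there is one with $k$ base tasks whose exact reflective representations all have width at least*
$$\Big(1-\frac{1+\frac32\ln k}{k}\Big)3^k-2^k.$$ ■

In the worst case, the original negation rule therefore costs a factor $\Theta(\sqrt k)$ more width than swapping.

### 5.3 Boolean Algebras

With binary rewards, negation needs no extra width.

**Theorem 5** *For a Boolean task algebra in any environment, CVFs are reflective and $|J|\le b+1$. If the algebra is composable, then $b+1$ ordinary value functions solve all of its tasks optimally.* ■

### 5.4 Beyond Composable Tasks

When Theorem 2 rules out maximising over components, we can keep the operators and change the read-out.

Call a transition *task-dependent* if two tasks of $\mathcal M$ pay differently on it. Say that $\mathcal M$ has *order* $m\ge1$ if the support of each $d^\pi_{s,a}$ contains at most $m$ task-dependent transitions. Goal-reaching tasks have order $1$. Deterministic episodes of length at most $m$ have order $m$ for arbitrary dense rewards. Every instance, stochastic or not, has order $|E|$.

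**Theorem 6** *Let $\mathcal M$ be generated by $k$ base tasks and have order $m$. It has a representation of width $m|J|^m\le m(2\kappa^k)^m$, reflective whenever negation is defined, such that*
$$Q^*_M(s,a)=\max_{\mathbf j\in J^m}\sum_{l=1}^mW_M(s,(\mathbf j,l),a).$$
*Conversely, let $F:\mathbb R^w\to\mathbb R$ be locally Lipschitz. Suppose every deterministic instance of order $m$ with $k$ base tasks has a representation with $Q^*_M(s,a)=F(W_M(s,\cdot,a))$. Then $w\ge\binom{b_k}{m}/(2k+2)$.* ■

For each fixed $m$, the required width is thus $2^{mk}$ for lattices and Boolean algebras and $3^{mk}$ for De Morgan algebras, up to factors polynomial in $k$.

## 6. Related Works

### 6.1 Logical Composition

Exact disjunctive composition was established by Todorov [2009] for linearly solvable problems and by van Niekerk et al. [2019] for deterministic tasks. The latter's identity is condition (b) of Theorem 2. Nangue Tasse et al. [2020, 2025] added conjunction and negation by conditioning on goals.

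Later work reduced the number of WVFs to be learned. Following an observation of Nangue Tasse et al. [2022a], Terrés-Caballero and van Hoof [2026] show that two WVFs determine a deterministic Boolean algebra. Without discounting, one WVF and the terminal rewards suffice [Nangue Tasse et al., 2022b]. Each of these WVFs still has $n$ components. Nangue Tasse et al. [2024] use truth assignments as goals, so the upper bound $2^k$ for deterministic Boolean tasks is implicit in their work.

In contrast, we minimise the number of components, and we treat graded rewards, where every goal may have a different reward vector. We know of no earlier lower bounds on this quantity.

### 6.2 General Dynamics and Rewards

Terrés-Caballero and van Hoof [2026] exhibit a stochastic environment with $2^n-1$ distinct optimal actions. Approximate guarantees are given by Nangue Tasse et al. [2022a] and Adamczyk et al. [2023]. Theorem 2 complements these by deciding exactness for each instance.

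The policy guarantee in Theorem 1(iii) uses the generalised policy improvement argument of Barreto et al. [2017]. The read-out in Theorem 6 is that of a successor feature library [Barreto et al., 2017; Alegre et al., 2022]. Our contribution there is the choice of library and the bounds on its size.

### 6.3 Lattice Theory

Threshold tasks are the join-irreducible elements of Birkhoff's representation [Birkhoff, 1940], together with $\bot$. The maps $p_c$ are Dilworth's [1950] embedding into a product of chains. The conjunctions $A_\tau$ and $B_\tau$ used below are the standard terms of fuzzy switching functions [Berman & Mukaidono, 1984], and negation by swapping goes back to Kalman [1958]. We also use Lubell's [1966] proof of Sperner's theorem and the usual random construction of dominating sets [Alon & Spencer, 2016].

## 7. Conclusion

Indexing value functions by chains gives a homomorphism in every finite environment. It is exact whenever any pointwise representation with a maximum read-out is exact, and its width is optimal in the worst case. For De Morgan algebras of goal-reaching tasks, the original operators need $2n$ components in terms of goals and $(1+o(1))3^k$ in terms of base tasks.

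Some questions remain. There is a gap of a factor of two in Theorem 4(i). We give no learning algorithm for the reflective representations of Theorem 4(ii). The $3^k$ lower bound uses exponentially small value gaps, so approximate reflective representations may be narrower.

## Appendix A. Proofs of Theoretical Results

When $(s,a)$ is fixed, we write $V(M)=Q^*_M(s,a)$. A slice $h\le V$ is *tight* at $M$ if $h(M)=V(M)$. Slices are non-decreasing, and a non-decreasing function of a slice is a slice.

### A.1 Compositional Tasks

**Proof of Proposition 1.** Let the tasks $j_i=j(e_i,t_i)$ form an antichain. By (1), $j_i(e_i)\ge t_i>j_l(e_i)$ for $l\ne i$, so there are at most $b$ of them.

Conversely, let $N_1,\dots,N_b$ be as in Definition 1, with $N_i$ paying most on $e_i$. Then $j_i=j(e_i,N_i(e_i))$ lies below $N_i$ and below no other $N_l$. Hence the $j_i$ form an antichain. Dilworth's theorem gives the chains. ■

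**Proof of Proposition 2.** Write $M$ as a join of meets of generators. If $M(e)\ge t$, then one of these meets involves only generators paying at least $t$ on $e$. So $M$ lies above the meet of all such generators. That meet itself pays at least $t$ on $e$, which proves the first claim.

For a lattice, each threshold task is therefore the meet of a non-empty subset of the base tasks. Incomparable tasks come from incomparable subsets. By Sperner's theorem, an antichain of subsets has at most $\binom{k}{\lfloor k/2\rfloor}$ members.

For a De Morgan algebra, let $\tau\in\{-1,0,1\}^k$ have $|\tau|$ non-zero entries. The *literals of $\tau$* are $M_i$ for $\tau_i=1$ and $\neg M_i$ for $\tau_i=-1$. Let $A_\tau$ be their meet, with $A_0=\top$, and put
$$B_\tau=A_\tau\wedge\bigwedge_{i:\tau_i=0}(M_i\wedge\neg M_i).$$
There are three cases for $j(e,t)$.

- If $t\le\bot(e)$, then $j(e,t)=\bot$.
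- If $t>(\bot(e)+\top(e))/2$, at most one literal of each complementary pair pays at least $t$. So $j(e,t)$ is some $A_\tau$.
- Otherwise, at least one literal of each pair does, and $j(e,t)$ is some $B_\tau$. By (1), the only literals above it are those in the definition of this $B_\tau$.

Since $A_\tau=B_\tau$ when $|\tau|=k$, we get $|J|\le2\cdot3^k$.

Write $\sigma\preceq\tau$ if $\sigma$ arises from $\tau$ by setting some entries to zero. Then $B_\sigma\le B_\tau\le A_\tau\le A_\sigma$. So an antichain in $J\setminus\{\bot\}$ gives a $\preceq$-antichain of the same size. A uniformly random maximal $\preceq$-chain contains $\tau$ with probability $1/\big(\binom k{|\tau|}2^{|\tau|}\big)\ge1/b_k$, and meets an antichain at most once. Hence $b\le b_k$.

For a Boolean algebra and $t>\bot(e)$, exactly one literal of each pair pays at least $t$. So $J$ consists of $\bot$ and at most $2^k$ other tasks.

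To attain $b_k$, take goals whose vectors of base rewards $x^1,\dots,x^{b_k}\in\mathbb R^k$ are, in the three cases:

- the indicator vectors of the subsets of size $\lceil k/2\rceil$;
- the vectors in a largest level $\{\tau:|\tau|=i\}$, with reward bounds $\pm1$;
- all vectors in $\{-1,1\}^k$, with reward bounds $\pm1$.

Let $N_i$ be the meet of the generators that pay $1$ at $x^i$. Then

$$N_i\text{ pays }1\text{ at }x^i\text{, and at most }0\text{ at }x^l\text{ for }l\ne i.\tag{2}$$

Hence $b\ge b_k$. ■

### A.2 Chain Value Functions

**Proof of Theorem 1.**

(i) Fix $c$. The sets $D(M)=\{j\in C_c:j\le M\}$ are initial segments of a chain, so any two are nested. By (1),
$$D(M\vee N)=D(M)\cup D(N),\qquad D(M\wedge N)=D(M)\cap D(N).$$
Thus $p_c(M)$ and $p_c(N)$ are comparable, $p_c(M\vee N)$ is the larger, and $p_c(M\wedge N)$ is the smaller. Since $Q^*$ is monotone, every entry of $W$ is a slice. Soundness follows from $p_c(M)\le M$.

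(ii) Fix $(s,a)$. The map $M\mapsto\max_cW'_M(s,c,a)$ preserves finite joins and is at most $V$. By (1),
$$\max_cW'_M(s,c,a)\le\max_eV\big(j(e,M(e))\big)\le U_M(s,a).$$
The last inequality holds because every threshold task below $M$ lies below some $p_c(M)$. Taking $W'=W$ also gives

$$U_M=\max_eQ^*_{j(e,M(e))}=\max_{j\in J,\;j\le M}Q^*_j.\tag{3}$$

(iii) For threshold tasks $j\le M$, we have $Q^*_j=T_jQ^*_j\le T_MU_M$. Therefore

$$U_M\le T_MU_M.\tag{4}$$

Let $\pi$ be greedy for $U_M$, with evaluation operator $T^\pi_M$. Then $U_M\le(T^\pi_M)^iU_M$ for all $i$. When $\gamma=1$, this bounds the finite-horizon returns of $\pi$ from below, so $\pi$ is proper. Letting $i\to\infty$ gives $U_M\le Q^\pi_M$.

If rewards are non-negative, then $M=\bigvee_cp_c(M)\le\sum_cp_c(M)$. Evaluating an optimal policy for $M$ on both sides gives $Q^*_M\le bU_M$. ■

**Proof of Theorem 2.** A maximum of slices preserves joins, so (a) implies (b). By (1) and (3), (b) implies (c). Clearly (c) implies (a).

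Let $\mathcal M$ be finite. If (b) and (c) hold, then $(T_NU_N)(s,a)=Q^*_N(s,a)=t$, which gives (d).

Now assume (d), and fix $M$ and $(s,a)$. By (3), $t=U_M(s,a)$ is one of the levels in (d), and every threshold task below $M$ has value at most $t$. By (1), $M$ lies below the corresponding task $N$. Hence
$$(T_MU_M)(s,a)\le(T_NU_N)(s,a)\le t=U_M(s,a).$$
With (4), this shows that $U_M$ is a fixed point of $T_M$. So $U_M=Q^*_M$.

For the running time, Proposition 2 gives $|J|\le(2k+2)|E|$ and lists $J$ explicitly. Each $Q^*_j$ is found by linear programming. By (3), each of the at most $|\mathcal S||\mathcal A||J|$ inequalities can then be checked in polynomial time.

Finally, suppose the tasks are totally ordered on the support of each $d^\pi_{s,a}$. Then $M\mapsto Q^\pi_M(s,a)$ is a slice, and indexing components by $\Pi$ gives (a). For goal-reaching tasks, each support contains at most one task-dependent transition, so this condition holds. ■

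### A.3 Composing Value Functions

**Lemma 1** *Let $\mathcal M$ be finite and composable, and fix $(s,a)$. Suppose a family of slices $h\le V$ has a member tight at $\bot$ and, for each essential task, a member tight at that task. Then its maximum is $V$.*

**Proof** Given $M$, choose a minimal task $N\le M$ with $V(N)=V(M)$. By (1), Theorem 2(b) and minimality, $N$ is a threshold task. By minimality again, it is $\bot$ or essential. A slice tight at $N$ satisfies $h(M)\ge h(N)=V(M)$. ■

**Proof of Theorem 3.**

(i) Assume $b\ge2$. Take $N_1,\dots,N_b$ as in Definition 1, with $N_i$ paying most at goal $g_i$. These goals are distinct. Set $z_{g_i}=-r_{N_i}(g_i)$, and choose $z_g<-r_\top(g)$ for all other goals. Put
$$Z=\bigvee_{i\ne l}(N_i\wedge N_l),\qquad X_i=N_i\vee Z.$$
At $s_0$ we have $V(Z)<0\le V(X_i)$. For each $i$, a decodable representation must therefore contain a slice with $h(X_i)>h(Z)$. Since $X_i\wedge X_l=Z$ for $i\ne l$, no slice does this for two indices.

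(ii) At each $(s,a)$, cover the essential tasks by $w^*$ chains and add $\bot$ to each. Define slices from these chains as in Definition 5. The proof of Theorem 1(i) applies to any chain in $J$ containing $\bot$, and each resulting slice is tight on its own chain. Lemma 1 gives exactness.

For the lower bound, let $j$ be essential at $(s,a)$, and let $j^-$ be the join of all tasks strictly below $j$. By (1) and finiteness, $j^-<j$, so $V(j^-)<V(j)$. A decodable representation thus has a slice at $(s,a)$ with $h(j)>h(j^-)$.

If $i$ and $j$ are incomparable, then $i\wedge j$ lies below both $i^-$ and $j^-$. Hence
$$\min\{h(i),h(j)\}\le\min\{h(i^-),h(j^-)\},$$
so one slice cannot serve both. ■

**Proof of Theorem 4(i).** Start from CVFs and add the components
$$W_M(s,c',a)=2Q^*_\bot(s,a)-W_{\neg M}(s,c,a).$$
These are slices by De Morgan's laws. Every CVF entry is at least $Q^*_\bot(s,a)$, so the new entries are at most $Q^*_\bot(s,a)$ and exactness is preserved. The negation rules follow from $\neg\neg M=M$. ■

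**Proof of Theorem 4(ii).** Fix $(s,a)$. Each $\pi\in\Pi$ follows a single trajectory, so

$$Q^\pi_M(s,a)=\alpha_\pi+\beta_\pi r_M(g_\pi),\qquad\beta_\pi\ge0,\tag{5}$$

where $\alpha_\pi,\beta_\pi,g_\pi$ do not depend on $M$. If the trajectory never terminates, take $\beta_\pi=0$ and any $g_\pi$. Slices may be repeated, so it suffices to find at most the stated number.

*Width $2n$.* For each goal $g$ occurring in (5), let
$$\phi_g(x)=\max_{\pi:g_\pi=g}(\alpha_\pi+\beta_\pi x).$$
This function is convex and non-decreasing, and $V(M)=\max_g\phi_g(r_M(g))$. Put $x_0=(r_\bot(g)+r_\top(g))/2$ and
$$\phi_g^\dagger(x)=2\phi_g(x_0)-\phi_g(2x_0-x).$$
By convexity, $\phi_g^\dagger\le\phi_g$.

Consider the two functions $f$ that equal $\phi_g$ on one side of $x_0$ and $\phi^\dagger_g$ on the other. Both are non-decreasing and satisfy $f(x)+f(2x_0-x)=2\phi_g(x_0)$. Their maximum is $\phi_g$. The maps $M\mapsto f(r_M(g))$ are the required symmetric slices.

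*Width $3^k+1$.* Each map (5) is a symmetric slice. So every task has a symmetric slice $h\le V$ that is tight at it.

Call $\tau$ *critical* if $|\tau|<k$, the task $B_\tau$ is essential, and the only literals above $B_\tau$ are those in its definition. By the proof of Proposition 2, every essential task is either some $A_\tau$, or $B_\tau$ for a critical $\tau$.

Take one symmetric slice tight at $\bot$, and one tight at $A_\tau$ for each non-critical $\tau$. By Lemma 1, it remains to find, for each critical $\tau$, a single symmetric slice tight at both $A_\tau$ and $B_\tau$.

Start with a symmetric $h\le V$ that is tight at $B_\tau$ and has centre $\mu$. Put $u=V(B_\tau)$ and $u'=2\mu-u$. The generators take the following values.

- If $\tau_i=0$, then $h(M_i)$ and $h(\neg M_i)$ are both at least $u$. By symmetry, both lie in $[u,u']$. In particular, $u\le\mu\le u'$.
- If $L$ is $\top$ or a literal of $\tau$, then $B_\tau\wedge\neg L<B_\tau$. Since $B_\tau$ is essential, $h(B_\tau\wedge\neg L)<u$. Hence $h(\neg L)<u$ and $h(L)>u'$.

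Thus $h(A_\tau)>u'$. Writing $M$ as a join of meets of generators also shows that

$$h(M)>u'\implies M\ge A_\tau.\tag{6}$$

The range of $h$ is finite and symmetric about $\mu$. On this range, define
$$\psi(t)=\begin{cases}\min\{V(M):h(M)\ge t\},&t>u',\\ u,&u\le t\le u',\\ 2u-\psi(2\mu-t),&t<u.\end{cases}$$
For $t>u'$ we have $\psi(t)\ge t>u$, because $h\le V$. It follows that $\psi$ is non-decreasing. Also $\psi(t)+\psi(2\mu-t)=2u$. Hence $\psi\circ h$ is a symmetric slice.

To check that $\psi\circ h\le V$, let $t=h(M)$. If $t>u'$, then $\psi(t)\le V(M)$ by definition. If $u\le t\le u'$, then $\psi(t)\le t\le V(M)$. If $t<u$, then
$$\psi(t)\le2u-(2\mu-t)\le t\le V(M).$$
Finally, $\psi(h(B_\tau))=u=V(B_\tau)$, and (6) gives $\psi(h(A_\tau))=V(A_\tau)$. ■

**Proof of Theorem 4(iii).**

*The bound $2n$.* Give the hub of Example 2 its two routes to each of $n$ goals, and allow all terminal rewards in $[0,8]^n$. At $s_0$ we have $V(M)=\max_g\phi(r_M(g))$. Let $X_{g,x}$ pay $x$ at $g$ and $0$ at the other goals.

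Call a slice *active* at $g$ if $h(X_{g,8})>h(\bot)$. Since $X_{g,8}\wedge X_{g',8}=\bot$ for $g\ne g'$, a slice is active at no more than one goal. A slice tight at $X_{g,x}$ with $x>0$ is active at $g$, because $\phi(x)>0\ge h(\bot)$.

Suppose an exact reflective representation has width below $2n$. Then at $(s_0,a)$ some goal $g$ has only one active slice $h$. This slice satisfies $h(X_{g,x})=\phi(x)$ for all $x>0$, and $h(X_{g',x})=h(\bot)\le0$ for $g'\ne g$.

The task $Y_x$ that pays $x$ at every goal therefore has $h(Y_x)=\phi(x)$ for $x>0$. Since $\neg Y_x=Y_{8-x}$, symmetry requires $\phi(2)+\phi(6)=2\phi(4)$. This reads $5/4=1$, a contradiction.

*The bound in $k$.* We build an environment in which almost every $B_\sigma$ needs its own slice.

*Step 1: a small set of parents.* A *parent* of a non-zero $\tau\in\{-1,0,1\}^k$ is obtained by setting one non-zero entry to zero. Select each vector independently with probability $p=3\ln k/(2k)$. Then add one parent of every non-zero vector that has no selected parent. The expected size of the resulting set is at most
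$$p3^k+\sum_\tau(1-p)^{|\tau|}=p3^k+(3-2p)^k\le\frac{1+\frac32\ln k}{k}\,3^k.$$
Fix an outcome $D$ of at most this size. It contains a parent of every non-zero vector, so $0\in D$.

By repeatedly passing to a parent in $D$, order the support of each $\tau$ so that, for every $i<|\tau|$, keeping only its first $i$ non-zero entries gives a vector in $D$.

*Step 2: the environment.* Use a hub environment with terminal reward bounds $\pm1$ and one goal for each $\tau$ with $l=|\tau|<k$. Set $z_\tau=-3^{-l}$.

At goal $\tau$, base tasks outside the support of $\tau$ pay $0$. The base task in position $i$ of the support pays $3^{1-i}-3^{-l}$ times the corresponding sign of $\tau$. Including $z_\tau$, the returns at this goal are:

- $3^{1-i}-2\cdot3^{-l}>0$ for the $i$-th literal of $\tau$;
- $-3^{1-i}$ for the negation of that literal;
- $-3^{-l}$ for both literals of a coordinate outside the support.

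*Step 3: two value estimates at $s_0$.* First,

$$V(B_\rho)=-3^{-|\rho|}\qquad\text{whenever }|\rho|<k.\tag{7}$$

Goal $\rho$ attains this value. A goal with $l\le|\rho|$ gives at most $-3^{-l}\le-3^{-|\rho|}$, because $B_\rho$ contains a complementary pair. For a goal with $l>|\rho|$, one of its first $|\rho|+1$ support coordinates lies outside the support of $\rho$. Both literals of that coordinate occur in $B_\rho$, so the return is again at most $-3^{-|\rho|}$.

Second,

$$V(A_\sigma)\le3^{-|\sigma|}\qquad\text{whenever }\sigma\notin D\text{ and }|\sigma|<k.\tag{8}$$

A goal $\tau$ with $\sigma\not\preceq\tau$ gives a negative return, and goal $\sigma$ gives exactly $3^{-|\sigma|}$. If $\sigma\prec\tau$, then $\sigma$ does not consist of the first $|\sigma|$ entries of $\tau$, since $\sigma\notin D$. So $A_\sigma$ contains the $i$-th literal of $\tau$ for some $i>|\sigma|$, and the return is below $3^{-|\sigma|}$.

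*Step 4: a tight slice determines $\sigma$.* Let $\sigma$ be as in (8), so $\sigma\ne0$, and put $\varepsilon=3^{-|\sigma|}$. An exact reflective representation has a slice $h\le V$ at $(s_0,a)$ with $h(B_\sigma)=-\varepsilon$. Let $\mu$ be its centre.

If $\sigma_i=0$, then $h(M_i)\ge-\varepsilon$ and $h(\neg M_i)\ge-\varepsilon$. Such an $i$ exists, so $\mu\ge-\varepsilon$.

If $L$ is a literal of $\sigma$, then $B_\sigma\wedge\neg L=B_\rho$ for a parent $\rho$ of $\sigma$. By (7), $h(\neg L)\le-3\varepsilon$, so $h(L)\ge2\mu+3\varepsilon$. Taking the minimum over $L$ and using (8),
$$2\mu+3\varepsilon\le h(A_\sigma)\le\varepsilon.$$
Hence $\mu=-\varepsilon$. It follows that $h(M_i)=\mu$ when $\sigma_i=0$, and that $h(L)>\mu$ for every literal $L$ of $\sigma$. In other words,
$$\sigma_i=\operatorname{sign}\big(h(M_i)-\mu\big)\quad\text{for all }i.$$
Distinct vectors $\sigma$ therefore need distinct slices. There are at least $3^k-2^k-|D|$ such vectors. ■

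**Proof of Theorem 5.** Let $j=j(e,t)\ne\bot$, so that $\bot(e)<t\le\top(e)$. Rewards are binary, so by (1) exactly one of $M$ and $\neg M$ lies above $j$, for every $M$.

Suppose $j\le j'\in J$. Since $j\not\le\neg j$, we have $j'\not\le\neg j$, and therefore $j'\le j$. So each chain contains at most one task other than $\bot$, which gives $|J|\le b+1$.

For a chain $C_c=\{\bot,j\}$, one of $p_c(M)$ and $p_c(\neg M)$ is $j$ and the other is $\bot$. The corresponding entries sum to $Q^*_j+Q^*_\bot$, which does not depend on $M$. A chain $\{\bot\}$ gives constant slices. Thus CVFs are reflective. The last claim follows from Theorem 2. ■

**Proof of Theorem 6.**

*Upper bound.* For $\mathbf j\in J^m$, let $\pi_{\mathbf j}\in\Pi$ be optimal for $j_1\vee\dots\vee j_m$. At each $(s,a)$, write
$$Q^{\pi_{\mathbf j}}_M(s,a)=\alpha+\sum_{l=1}^md_lM(e_l),$$
where $\alpha$, $d_l\ge0$ and $e_l$ do not depend on $M$. Define $W_M(s,(\mathbf j,l),a)=\alpha/m+d_lM(e_l)$. This is a slice, and it is symmetric when negation is defined. The read-out equals $\max_{\mathbf j}Q^{\pi_{\mathbf j}}_M(s,a)\le V(M)$.

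For equality, let $\pi$ be optimal for $M$. Let $e'_1,\dots,e'_m$ include all task-dependent transitions in the support of $d^\pi_{s,a}$. Put $j_l=j(e'_l,M(e'_l))$ and $N=\bigvee_lj_l$. Then $N\le M$, and the two tasks agree on that support. At $(s,a)$,
$$Q^{\pi_{\mathbf j}}_M\ge Q^{\pi_{\mathbf j}}_N=Q^*_N\ge Q^\pi_N=Q^*_M.$$

*Lower bound.* Assume $m\le b_k$, and take $x^i$ and $N_i$ from (2). With $\gamma=1$, attach to a hub one corridor for each $m$-element set $I\subseteq\{1,\dots,b_k\}$. Entering corridor $I$ pays a shared reward $z_I\in(-1,0)$. Its $m$ transitions carry the base reward vectors $x^i$, $i\in I$, and the last is terminal. This instance has order $m$.

The task $N_I=\bigvee_{i\in I}N_i$ earns $m+z_I>m-1$ in corridor $I$, and less than $m-1$ in any other. So $V(N_I)=m+z_I$ at $s_0$. As $z$ varies, the vectors $(V(N_I))_I$ fill an open subset of $\mathbb R^{\binom{b_k}{m}}$.

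Each $N_I$ is a fixed lattice expression in at most $2k+2$ generators. Hence $(V(N_I))_I$ is a fixed locally Lipschitz function of the at most $(2k+2)w$ numbers that the representation assigns to the generators at $(s_0,a)$. A locally Lipschitz map into a space of higher dimension has an image of measure zero. Therefore $(2k+2)w\ge\binom{b_k}{m}$. ■
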